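\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{microtype}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Two Moments Suffice for Multiplayer Bandits with an Unknown Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Parada, Zhao and Chang bound the regret of \texttt{mECAB}, an algorithm in which non-communicating players estimate an unknown Lipschitz constant and use it to choose a common grid. We give a shorter proof of their bounds in all three information structures. It uses only the mean and the variance of the estimator, and needs no tail bound, union bound or confidence interval for it. The resulting bounds are stronger: the estimation term disappears, and the probability that the players disagree loses its logarithm. With hidden actions and independent rewards, the original statement fails for small Lipschitz constants. We prove it for the original rounding rule when the constant is at least $4$, and for every constant once a rounded estimate of $0$ is replaced by $1$. We also supply the finite-armed subroutine that this case requires.
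\end{abstract}

\section{Introduction}

In a cooperative multiplayer bandit, each player controls one component of a joint action, and the team must learn a good joint action without exchanging messages~\cite{cjj}. Transmitters that share a spectrum band are a standard example. How hard the task is depends on whether the players see one another's actions and whether they see the same reward.

When actions are continuous, a natural plan is to play on a grid whose resolution is tuned to the Lipschitz constant $L$ of the mean reward. Parada, Zhao and Chang~\cite{pzc} carry out this plan for unknown $L$ with their algorithm \texttt{mECAB}. Their main result is a regret bound stated in three versions, for Problems~A, B and~C below, with a joint proof. That proof traps the estimate of $L$ in a confidence interval and treats the failure event separately. In Problem~C it also conditions on the distance to a random rounding boundary, takes union bounds over players and pairs of bins, and integrates the resulting tail.

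\textbf{Contributions.} We replace these steps by two facts about the raw estimate: its mean is at least $L/4$, and its standard deviation is at most the padding that the algorithm adds to it. The discretization cost is controlled by $\EE[L/\widetilde L]$, where $\widetilde L$ is the padded estimate, and the two facts bound this ratio by a constant. The same variance bound controls disagreement, because dithered rounding preserves means. This gives Theorems~4, 5 and~7 of~\cite{pzc} with smaller right-hand sides. The whole argument occupies Appendices~\ref{app:moments}--\ref{app:theorems}.

Two corrections are needed in Problem~C. First, the bound stated in~\cite{pzc} can fail when the estimate rounds to zero (Appendix~\ref{app:zero}). We prove it for the original rule when $L\ge4$, and for all $L$ when zero is replaced by one. The lower estimate $L/8-1$ used in~\cite{pzc} is positive only for $L>8$. Second, the guarantee quoted there for the finite-armed subroutine is not established in the work cited for it. Like~\cite{pzc}, we treat the subroutine as a black box, but Appendix~\ref{app:sub} provides one with the required guarantee, so that our results are unconditional.

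\subsection{Related Work}

Uniform discretization of a continuum of arms was analyzed by Kleinberg~\cite{kleinberg}. The estimator, the padding and the regret decomposition are due to Bubeck, Stoltz and Yu~\cite{bsy}, whose single-player confidence argument is the model for~\cite{pzc}. Our Lemma~\ref{lem:mean} reproves the half of their approximation lemma that we need, with their choice of bins. Bounding the variance of a maximum by the Efron--Stein inequality is a textbook technique~\cite{blm}. Rounding with a shared random offset, and its stability, are standard in replicable learning~\cite{ilps}. What we add is the observation that these moment bounds suffice for the entire analysis.

The finite-armed problems and their algorithms come from~\cite{cjj,cl}, and the Lipschitz version from~\cite{ck}. Our subroutine for Problem~C combines successive elimination~\cite{emm} with signalling through rewards, an idea taken from bandits with collisions~\cite{bp,pbj,hct}.

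\section{Preliminaries}

Arms are points of $[0,1]^D$. Rewards lie in $[0,1]$, are drawn afresh in each round, and have mean $f(a)$ at arm $a$.

\textbf{Assumption.} The function $f$ is twice differentiable, its Hessian satisfies $|v^\top H_f(a)v|\le N\|v\|_\infty^2$ for all $a$ and $v$, and $L=\max_a\|\nabla f(a)\|_1>0$. The players know neither $L$ nor $N$.

In particular $|f(a)-f(a')|\le L\|a-a'\|_\infty$. The regret of the actions $a_1,\dots,a_T$ is $R_T=\EE\sum_{t\le T}(\max f-f(a_t))$. Our bounds hold instance by instance, so one may take suprema over all instances with given $L$ and $N$. We abbreviate
\[
p=\frac{2}{D+2},\qquad \beta=\frac{D+1}{D+2}.
\]

\section{Main Results}

\subsection{The Multi-Agent Setting}

There are $M$ players, each choosing $d$ coordinates of the arm, so $D=Md$. They move simultaneously. They can share a plan and random bits in advance, but no messages during play.

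\textbf{Problem A.} Actions are hidden, and everyone sees the same reward.

\textbf{Problem B.} Actions are public. Each player sees a private reward, and these are i.i.d.\ given the joint action.

\textbf{Problem C.} Actions are hidden, and rewards are private as in Problem~B.

\subsection{The Algorithm and Its Two Moments}

Algorithm~\ref{alg} recalls \texttt{mECAB}. It takes integers $m\ge3$ and $E\ge1$, with $E\ge2$ in Problem~B. We assume $T>Em^D$, since otherwise $R_T\le Em^D$ and there is nothing to prove. In each problem a player ends exploration with bin means
\begin{equation}\label{eq:means}
\widehat\mu_k=\frac1n\sum_{j=1}^n Z_{k,j},\qquad n\ge E/2,
\end{equation}
where the $Z_{k,j}\in[0,1]$ are independent and $\EE Z_{k,j}$ is the average of $f$ over bin $k$. The next three sections identify these variables. The player's raw estimate is
\begin{equation}\label{eq:X}
X=m\max_{k\in\{1,\dots,m-2\}^D,\ s\in\{-1,1\}^D}|\widehat\mu_{k+s}-\widehat\mu_k| .
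\end{equation}
It is passed through a rule $Q$. In Problems~A and~B, $Q(x)=x$. In Problem~C, $Q$ is one of
\[
Q_0(x)=\lfloor x+U\rfloor,\qquad Q_1(x)=\max\{1,Q_0(x)\},
\]
where the shared dither $U$ is uniform on $[0,1)$ and independent of the exploration. The rule of~\cite{pzc} is $Q_0$. All three rules are nondecreasing and satisfy
\begin{equation}\label{eq:Q}
\EE_U|Q(x)-Q(y)|\le|x-y| .
\end{equation}
Indeed, $Q_0$ is monotone with $\EE_UQ_0(x)=x$, and taking the maximum with $1$ does not increase distances. Finally,
\begin{equation}\label{eq:grid}
\begin{gathered}
\varepsilon=m\sqrt{\tfrac{2}{E'}\ln(2m^DT)},\qquad \widetilde L=Q(X)+\varepsilon,\\
\widetilde m=\bigl\lceil \widetilde L^{\,p}\,T^{1-\beta}\bigr\rceil,
\end{gathered}
\end{equation}
where $E'$ equals $ME$ for Problem~B and $E$ for the other two.

\begin{algorithm}[t]
\caption{\texttt{mECAB}~\cite{pzc}}
\label{alg}
\KwIn{$T$, $m$, $E$, a rule $Q$, a finite-armed subroutine.}
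Visit the bins $k/m+[0,1/m]^D$, $k\in\{0,\dots,m-1\}^D$, in a fixed order, for $E$ rounds each. Sample uniformly within the bin to obtain~\eqref{eq:means}.\\
Each player computes $\widetilde m$ from \eqref{eq:X} and \eqref{eq:grid}.\\
Each player cuts $[0,1]^d$ into $\widetilde m^d$ equal cubes and keeps a prescribed point of each, such as its center.\\
Run the subroutine on these arms until round $T$.
\end{algorithm}

We say that the subroutine has \emph{guarantee} $\cR$ if its expected regret on $K$ joint arms over at most $T$ rounds is at most $\cR(K,T)$. The bounds on $R_T$ stated in~\cite{pzc}, for $m\ge8N/L$, are
\begin{multline}\label{eq:source}
T^\beta\Bigl(9L^{1-p}+5\Bigl(2m\sqrt{\tfrac2{E'}\ln(2T^{D+1})}\Bigr)^{1-p}\Bigr)\\
+Em^D+\cR(\widetilde m^D,T)+\Xi .
\end{multline}
In Problems~A and~B, $\cR(K,T)=32\sqrt{KT\ln T}$ and $\Xi=1$. In Problem~C, $\cR(K,T)=C\ln T\sqrt{KT}$ for an unspecified $C$, and $\Xi=17Tm\sqrt{\ln(A)/E}$ with $A=4M(2m)^D$. Since $\widetilde m$ is random, the subroutine term is read in expectation, as in the decomposition that opens the proof in~\cite{pzc}.

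Our proof rests on the following two moments.

\begin{lemma}\label{lem:mean}
If $m\ge8N/L$, then $\ell:=\EE X\ge L/4$.
\end{lemma}

\begin{lemma}\label{lem:var}
$\Var X\le 2m^2/n\le\varepsilon^2$.
\end{lemma}

\begin{corollary}\label{cor:ratio}
If $m\ge8N/L$ and $Q(\ell)\ge\ell/2$ for every value of the dither, then $\EE[L/\widetilde L]\le16$.
\end{corollary}

Nothing here asks $\widetilde L$ to be an upper confidence bound. The padding only has to keep the denominator above the typical size of the noise.

\section{Problem A: Action Information Asymmetry}

Here $n=E$, and $Z_{k,j}$ is the $j$th common reward from bin $k$. The players have the same data, so they compute the same $\widetilde m$.

\begin{theorem}\label{thm:A}
In Problem~A, if $m\ge8N/L$ and the subroutine has guarantee $\cR$, then
\begin{equation}\label{eq:main}
R_T\le 7L^{1-p}T^\beta+Em^D+\EE\,\cR(\widetilde m^D,T).
\end{equation}
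\end{theorem}

The subroutine \texttt{m-UCB} of~\cite{cjj} has guarantee $15\sqrt{KT\ln T}$ (Appendix~\ref{app:sub}), so \eqref{eq:main} implies~\eqref{eq:source}.

\section{Problem B: Reward Information Asymmetry}

As in~\cite{pzc}, the players sample for $n=E-1$ rounds in each bin. In the last round each one announces its own average by playing it as a coordinate of its action. Everyone takes $\widehat\mu_k$ to be the mean of the announcements, and so everyone computes the same $\widetilde m$. This is \eqref{eq:means} with $Z_{k,j}$ the average of the $M$ rewards in round $j$ of bin $k$.

\begin{theorem}\label{thm:B}
In Problem~B, if $m\ge8N/L$ and the subroutine has guarantee $\cR$, then \eqref{eq:main} holds.
\end{theorem}

The subroutine of~\cite{cl} also has guarantee $15\sqrt{KT\ln T}$ (Appendix~\ref{app:sub}), and \eqref{eq:source} follows again. The $M$ rewards of one round share a random action and need not be independent. Our proof uses only independence between rounds.

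\section{Problem C: Reward and Action Information Asymmetry}

Now $n=E$, and player $i$ computes its own estimate $X^i$ from its own rewards. The $X^i$ have a common law, and hence a common mean $\ell$. Let $B$ be the event that $Q(X^1),\dots,Q(X^M)$ are not all equal. Symbols without a superscript refer to player~1.

\begin{lemma}\label{lem:agree}
For $Q=Q_0$ or $Q=Q_1$, $P(B)\le2m\sqrt{M/E}$.
\end{lemma}

\begin{theorem}\label{thm:C}
In Problem~C, let $m\ge8N/L$ and let the subroutine have guarantee $\cR$. With the rule $Q_1$,
\begin{multline*}
R_T\le 7L^{1-p}T^\beta+Em^D+\EE\,\cR(\widetilde m^D,T)\\
+2Tm\sqrt{M/E}.
\end{multline*}
The same holds with the original rule $Q_0$ whenever $\ell\ge1$, and in particular whenever $L\ge4$. For $E\ge Mm^2T^{p}$, the final term is at most $2T^\beta$.
\end{theorem}

Since $\ln A\ge D\ln6\ge M$, this implies \eqref{eq:source}, together with the consequence drawn in~\cite{pzc} for $E\ge m^2T^p\ln A$. Appendix~\ref{app:zero} shows that $Q_0$ does need a restriction on the instance.

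For the guarantee $C\ln T\sqrt{KT}$, the proof in~\cite{pzc} refers to~\cite{cjj}. The algorithm given there for this setting, \texttt{mDSEE}, needs a unique optimal arm and can suffer linear regret under ties~\cite{cl,npc}. The subroutine of Appendix~\ref{app:sub} has the required guarantee, with $C=129M$.

\section{Conclusion}

The reduction performed by \texttt{mECAB} depends on its estimator only through a lower bound on the mean and an upper bound on the variance. Together they make the grid fine enough on average, and the variance alone makes the players likely to agree. The argument therefore applies to any other nonnegative estimator of $L$ with these two properties.

\appendices

\section{Proof of Lemmas~\ref{lem:mean} and~\ref{lem:var} and Corollary~\ref{cor:ratio}}\label{app:moments}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:mean}]
Choose a point $x$ and signs $s\in\{-1,1\}^D$ with $s\cdot\nabla f(x)=L$. Choose a bin $k\in\{1,\dots,m-2\}^D$ whose points all lie within sup-distance $2/m$ of $x$. Polarizing the Hessian bound gives $|s^\top H_fv|\le2N\|v\|_\infty$. For $z$ in bin $k$, the mean value theorem provides $y$ with $\|y-x\|_\infty\le3/m$ and
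\[
m\bigl(f(z+\tfrac sm)-f(z)\bigr)=s\cdot\nabla f(y)\ge L-\frac{6N}{m}\ge\frac L4 .
\]
Averaging over $z$ gives $\EE X\ge m\,\EE[\widehat\mu_{k+s}-\widehat\mu_k]\ge L/4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:var}]
We use the Efron--Stein inequality~\cite[Theorem~3.1]{blm}: if $X$ is a square-integrable function of finitely many independent variables, and $X^{(r)}$ is its value after the $r$th variable is replaced by an independent copy, then
\[
\Var X\le\EE\sum_r\bigl(X-X^{(r)}\bigr)_+^2 .
\]
Given the samples $Z_{k,j}$, fix a pair of bins attaining the maximum in~\eqref{eq:X}. Replacing a sample outside this pair cannot decrease $X$. Replacing one of the $2n$ samples inside it decreases $X$ by at most $m/n$. Hence $\Var X\le2m^2/n\le4m^2/E$. Since $T\ge m^D\ge e^M$, we have $\ln(2m^DT)\ge2M$, and $E'\le ME$ then gives $\varepsilon^2\ge4m^2/E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ratio}]
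Put $V=|Q(\ell)-Q(X)|$. By \eqref{eq:Q} and Lemma~\ref{lem:var}, $\EE V\le\EE|X-\ell|\le\varepsilon$. By Lemma~\ref{lem:mean}, $L\le4\ell\le8Q(\ell)$, so
\[
\frac{L}{\widetilde L}\le 8\,\frac{Q(X)+V}{Q(X)+\varepsilon}\le 8\Bigl(1+\frac V\varepsilon\Bigr).
\]
Take expectations.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:agree}}

\begin{IEEEproof}
Let $X^+$ and $X^-$ be the largest and the smallest $X^i$. On $B$, the nonnegative integer $Q(X^+)-Q(X^-)$ is at least $1$, so \eqref{eq:Q} gives $P(B)\le\EE[X^+-X^-]$. Moreover $(X^+-X^-)^2\le2\sum_i(X^i-\ell)^2$. By Cauchy--Schwarz and Lemma~\ref{lem:var}, $P(B)\le\sqrt{2M\Var X}\le2m\sqrt{M/E}$.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C}}\label{app:theorems}

\begin{IEEEproof}
Set $B=\emptyset$ in Problems~A and~B. The first $Em^D$ rounds cost at most $1$ each. Condition on them and on $U$. On $B$, the remaining rounds cost at most $T$. Off $B$, the players share a grid whose best arm has mean at least $\max f-L/\widetilde m$. Therefore
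\[
R_T\le Em^D+TP(B)+\EE\frac{LT}{\widetilde m}+\EE\,\cR(\widetilde m^D,T).
\]
Corollary~\ref{cor:ratio} applies in every case. This is clear for the identity rule, while $Q_1(\ell)\ge\max\{1,\lfloor\ell\rfloor\}\ge\ell/2$, and $Q_0(\ell)=Q_1(\ell)$ if $\ell\ge1$. By \eqref{eq:grid} and Jensen's inequality,
\[
\EE\frac{LT}{\widetilde m}\le L^{1-p}T^\beta\,\EE\bigl[(L/\widetilde L)^p\bigr]\le16^pL^{1-p}T^\beta .
\]
Finally $16^p\le16^{2/3}<7$, and Lemma~\ref{lem:agree} bounds $P(B)$ in Problem~C.
\end{IEEEproof}

\emph{An explicit rate.} Second moments also bound the subroutine term. Each $\widehat\mu_k$ has variance at most $1/(4n)$, so
\[
\ell\le L+2m\,\EE\max_k|\widehat\mu_k-\EE\widehat\mu_k|\le L+\sqrt{m^{D+2}/n}.
\]
Also $\EE\widetilde L\le\ell+1+\varepsilon$, and \eqref{eq:grid} with Jensen's inequality gives
\[
\EE\sqrt{T\widetilde m^D}\le2^{D/2}\bigl(\sqrt T+T^\beta(\EE\widetilde L)^{1-p}\bigr).
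\]
For $D\ge2$ take $m=\lceil T^{1/(D+2)^2}\rceil$ and $E=\lceil Mm^2T^p\rceil$. Then $\EE\widetilde L\le L+1+o(1)$ and $Em^D=O(T^\beta)$. With the subroutines of Appendix~\ref{app:sub}, for all large $T$ the regret is $O((L+1)^{1-p}T^\beta\sqrt{\ln T})$ in Problems~A and~B. In Problem~C with $Q_1$, replace $\sqrt{\ln T}$ by $\ln T$. The implied constants depend only on $M$ and $d$.

\section{Failure of the Original Rule for Small $L$}\label{app:zero}

Use $Q_0$ and any subroutine. Fix $D\ge2$ and $m=16$, put $E=\lceil T^\beta\rceil$, and let $T\to\infty$. A rounded estimate of zero yields the resolution
\[
m_0=\lceil\varepsilon^pT^{1-\beta}\rceil=T^{1/(D+2)^2+o(1)}.
\]
Comparing volumes shows that some $a^\star\in[0,1]^D$ has sup-distance at least $1/(3m_0)$ from all $m_0^D$ arms of that grid. Take Bernoulli rewards with mean
\[
f(a)=1-\frac{\|a-a^\star\|_2^2}{4D}.
\]
Then $N=1/2$ and $1/4\le L\le1/2$, so $m\ge8N/L$.

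The number of bins is fixed and $E\to\infty$. By Chebyshev's inequality, all $X^i$ are at most $3/4$ with probability $1-o(1)$. If also $U<1/4$, every player rounds to zero, and each later round costs at least $1/(36Dm_0^2)$. Thus
\[
R_T\ge T^{1-2/(D+2)^2-o(1)}.
\]
On the other hand $\widetilde L\le m+1+\varepsilon$ is bounded, so \eqref{eq:source} is $O(T^{1-1/(D+2)}\ln T)$, which is smaller for large $T$.

\section{The Finite-Armed Subroutines}\label{app:sub}

This appendix supplies the guarantees that~\cite{pzc} imports by citation. Appendices~\ref{app:moments}--\ref{app:theorems} do not depend on it.

Let $T\ge3$. The cases $K=1$ and $K>T$ are trivial, and all players have equally many arms, so assume $2^M\le K\le T$. Put $w(c)=\sqrt{2\ln(T)/c}$. By Hoeffding's inequality, an average of $c$ rewards of an arm errs by $w(c)$ or more with probability at most $2T^{-4}$. Each algorithm below uses at most $M(K+1)T\le T^3$ such averages. At a cost of $2$ in expected regret, we may therefore suppose that every error is smaller than its width.

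Suppose that, for each $c\ge1$, an arm receives its $(c+1)$th scheduled pull only if its gap to the best arm is at most $\kappa w(c)$. Summing over $c$, and applying Cauchy--Schwarz over the arms, bounds the cost of the scheduled pulls by
\begin{equation}\label{eq:count}
K+2\kappa\sqrt{2KT\ln T}.
\end{equation}

\textbf{Problem A.} With confidence parameter $T^{-2}$, \texttt{m-UCB}~\cite{cjj} pulls each arm once and then maximizes the average plus $\sqrt2\,w(c)$, where $c$ is the arm's number of pulls. Common rewards and a common tie-breaking rule keep the players together. The chosen arm has gap at most $(1+\sqrt2)w(c)$, so \eqref{eq:count} holds with $\kappa=4$.

\textbf{Problem B.} \texttt{mUCB-Intervals}~\cite{cl}, with $\gamma=1$ and confidence parameter $T^{-2}$, cycles through the surviving arms and uses intervals of half-width $w(c)$. A player whose interval for the scheduled arm lies below another of its intervals deviates, and everyone then deletes that arm. An optimal arm is never deleted. An arm pulled as scheduled in cycle $c+1$ therefore has gap at most $4w(c)$. There are at most $K$ rounds with a deviation.

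In both problems the regret is at most
\[
2K+2+8\sqrt{2KT\ln T}\le15\sqrt{KT\ln T}.
\]

\textbf{Problem C.} The players first find one among them who can visibly move the mean reward. Write $a^{(i)}$ for the joint arm $a$ with player $i$'s component reset to its first arm, and let $g=\max_{a,i}|f(a)-f(a^{(i)})|$. Resetting the components one at a time shows that every gap is at most $2Mg$.

For $b=1,2,4,\dots$ and each pair $(a,i)$ in a fixed order, play three blocks of $b$ rounds. The first uses $a$ and the second uses $a^{(i)}$. In the third, player $i$ selects $a^{(i)}$ if its first two block averages differ by more than $6w(b)$, and selects $a$ otherwise. This choice affects only its own component.

If it selects $a$, every player's first and third averages differ by less than $2w(b)$. If it selects $a^{(i)}$, the two means differ by more than $4w(b)$, so those averages differ by more than $2w(b)$. Thus everyone reads the choice correctly. The search stops the first time $a^{(i)}$ is selected, and $i$ becomes the leader. From then on the leader can broadcast a bit in $b$ rounds by selecting $a$ or $a^{(i)}$, which the others compare with the same first block. (Formally, Hoeffding's inequality is applied to the run in which all bits are read correctly. When its errors are below their widths, the actual run coincides with it by induction.)

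Next the players cycle through the surviving arms, starting with all of them. After each cycle $c=1,2,4,\dots$, the leader deletes the arms whose average over these cycles is more than $2w(c)$ below the best surviving average. It broadcasts the survivors in $K$ bits. An optimal arm survives, and an arm pulled in any cycle $c+1$ has gap at most $4w(c/2)$. So \eqref{eq:count} holds with $\kappa=4\sqrt2$.

It remains to pay for the $t\le T$ rounds spent searching and broadcasting. Let $b$ be the last block length reached. Then
\[
g\le8w(b/2)=16\sqrt{\ln(T)/b},
\]
trivially if $b=1$, and otherwise because the search did not stop at length $b/2$. Since $M\le\log_2T$,
\[
t\le6MKb+2Kb\log_2T\le12Kb\ln T .
\]
These rounds cost at most $2Mg\sqrt{tT}\le111M\ln T\sqrt{KT}$. Adding $K+2+16\sqrt{KT\ln T}$ gives the guarantee $129M\ln T\sqrt{KT}$.

\end{document}
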